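Claude

*Autonomous unpublished manuscript*

UDC 519.6

# A MULTI-STEP GAUSS-NEWTON METHOD AND THE EXACT CURVATURE THRESHOLD FOR REGULAR NONLINEAR LEAST SQUARES PROBLEMS

**Резюме.** Розглянуто нелінійну задачу найменших квадратів з ненульовою нев'язкою, ліпшицевою другою похідною та матрицею Якобі рівномірно повного рангу в кулі відповідного радіуса. Доведено, що розв'язок у цій кулі існує та єдиний, якщо початкова нев'язка менша за внутрішній радіус кривини. За додаткового обмеження на поворот дотичного простору побудовано багатокроковий метод Гаусса-Ньютона, оцінка кількості ітерацій якого не залежить від сталої Ліпшиця першої похідної. Показано, що цей поріг є точним.

**Abstract.** We study nonlinear least squares problems with a possibly nonzero residual, a Lipschitz second derivative, and a Jacobian of uniformly full rank on a ball of suitable radius. We prove that the solution in this ball exists and is unique whenever the initial residual is smaller than the intrinsic radius of curvature. If, in addition, the range of the Jacobian turns locally by at most a fixed acute angle, then a multi-step Gauss-Newton method converges to this solution with one Jacobian and one factorization per iteration. Neither the convergence conditions nor the bound on the number of iterations contain the Lipschitz constant $L$ of the Jacobian. It affects only the work within an iteration, which takes $O(\log^2L)$ residuals. The threshold is exact: arbitrarily close above it, uniqueness fails and the problem is NP-hard, even for quadratic residuals.

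*Key words.* Least squares problem, Gauss-Newton method, nonzero residual, intrinsic curvature, semilocal convergence, uniqueness ball.

## 1. Introduction

The subject of this paper is the problem [10]

$$\min f(x):=\frac12\|F(x)\|^2, \tag{1}$$

where $F:D\to\mathbb R^m$, the set $D\subseteq\mathbb R^n$ is open and convex, and $m\ge n$. Norms are Euclidean, and $A^\dagger=(A^TA)^{-1}A^T$. The standard tool for (1) is the Gauss-Newton method

$$x_{k+1}=x_k-F'(x_k)^\dagger F(x_k). \tag{2}$$

Iakymchuk, Shakhno and Yarmola [13] analyzed the two-step variant

$$x_{k+1}=x_k-F'(z_k)^\dagger F(x_k),\quad y_{k+1}=x_{k+1}-F'(z_k)^\dagger F(x_{k+1}),\quad z_k=\frac{x_k+y_k}{2}. \tag{3}$$

In their classical form, the smoothness assumptions of [13] are

$$\|F'(x)-F'(y)\|\le L\|x-y\|,\qquad \|F''(x)-F''(y)\|\le N\|x-y\|. \tag{4}$$

We assume (4) on $D$ throughout.

The second condition in (4) raises the order of (3) to $1+\sqrt2$ for zero residual, but the scope of the theory is still set by $L$. Let $\alpha=\|F(x_*)\|$ and $\beta=\|F'(x_*)^\dagger\|$ at a solution $x_*$. The convergence theorem of [13] requires $\sqrt2\alpha\beta^2L<1$. The convergence and uniqueness radii obtained there are at most $2/(5\beta L)$ and $2/(\beta L)$. The results for (2) in [6, 12] have the same form, and the affine invariant theory [11] uses a scaled Lipschitz constant of $F'$.

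The global iteration bounds of Nesterov [18] and of Polyak and Tremba [20] are proportional to $L$. Yudin and Gasnikov [25] showed, on problems with one equation, that this is unavoidable for Gauss-Newton type methods when only $F'$ is Lipschitz.

However, $L$ mixes two effects, which Bates and Watts [4] called intrinsic and parameter-effects curvature. The first is the bending of the surface $F(D)$. The second is the distortion of its parametrization, and it can be arbitrarily large on a flat surface. The asymptotic rate of (2) depends only on the intrinsic curvature and the residual [21]. This leads to the question whether the parameter effects can also be removed from the convergence domain, the uniqueness domain and the total number of iterations.

We show that they can, under the conditions listed below. We use the method

$$\left\{\begin{aligned}
a_1&=-t_kF'(x_k)^\dagger F(x_k),\\
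a_j&=-\tfrac12F'(x_k)^\dagger\sum_{i=1}^{j-1}B_k(a_i,a_{j-i}),\quad j=2,\dots,p,\\
x_{k+1}&=x_k+a_1+\dots+a_p,
\end{aligned}\right. \tag{5}$$

where $t_k\in(0,1]$ and $B_k$ consists of second differences of $F$. Like (3), it needs one Jacobian and one factorization per iteration.

Suppose that $\|F'(x)^\dagger\|\le\beta$ and the intrinsic curvature is at most $K$ on a ball of radius $\rho$ about $x_0$, where $5\beta\|F(x_0)\|\le\rho$ and $\beta N\rho^2\le1$. Our main results are the following.

- If $K\|F(x_0)\|<1$, then (1) has exactly one solution in the ball (Theorem 2).
- If, moreover, the range of $F'$ turns locally by at most a fixed acute angle, then (5) converges to this solution. The bound on the number of iterations does not contain $L$, and $p$ grows like $\log L$ (Theorem 3).
- The constant 1 cannot be increased. Above it, uniqueness fails and (1) is NP-hard, although all the other assumptions hold (Theorem 5).

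Several ingredients have predecessors. Step (5) is a truncated inverse power series, as in the asymptotic numerical method [8]. For $p=2$ it is geodesic acceleration [22]. Curvature criteria for uniqueness were given by Chavent [5] and Demidenko [9]. They need further global information, such as a size-times-curvature bound or connected level sets, because distant sheets of a surface can come close to each other [1]. Theorem 2 excludes this by the midpoint formula that underlies (3).

A Lipschitz $F''$ is known to control $F''$ itself for gradients of convex functions [19] and for monotone operators [2]. We have neither structure. Instead, we apply the midpoint formula at complex conjugate points. Its use for the injectivity of quadratic maps is classical [3, 23], and maps whose real values have only real preimages are studied in [14].

## 2. Preliminaries

Let $B(x,r)$ be the closed ball with center $x$ and radius $r$. When $F'(x)$ has full rank, $P_x=F'(x)F'(x)^\dagger$ is the orthogonal projector onto its range, and $P_x^\perp=I-P_x$.

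**Definition 1** ([4])**.** The intrinsic curvature of $F$ at a point of full rank is

$$\kappa(x)=\max_{h\ne0}\frac{\|P_x^\perp F''(x)(h,h)\|}{\|F'(x)h\|^2}. \tag{6}$$

This quantity is invariant under smooth changes of the variable $x$. It satisfies $\kappa(x)\le L\|F'(x)^\dagger\|^2$.

**Definition 2.** The function $F$ is $(\beta,\omega,r)$-regular at $x$ if $B(x,r)\subset D$, $F'(x)$ has full rank, and for all $y\in B(x,r)$ and $h\in\mathbb R^n$

$$\|h\|\le\beta\|P_xF'(y)h\|,\qquad \|P_x^\perp F'(y)h\|\le\omega\|P_xF'(y)h\|. \tag{7}$$

Suppose that $\|F'(y)^\dagger\|\le\beta_0$ on the ball and that the ranges of $F'(x)$ and $F'(y)$ make an angle of at most $\theta<\pi/2$. Then (7) holds with $\beta=\beta_0/\cos\theta$ and $\omega=\tan\theta$. Condition (7) puts no upper bound on $\|F'(y)-F'(x)\|$.

**Lemma 1** ([13, 24])**.** *For $x,y\in D$,*

$$\Big\|F(x)-F(y)-F'\Big(\frac{x+y}2\Big)(x-y)\Big\|\le\frac N{24}\|x-y\|^3. \tag{8}$$

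In the next lemma, topological terms refer to the Euclidean topology.

**Lemma 2** ([7, 16, 17])**.**

*(a) Every irreducible component of the common zero set of $l-1$ polynomials in $\mathbb C^l$ has positive dimension.*

*(b) An irreducible algebraic set $V\subset\mathbb C^l$ of positive dimension is connected and unbounded. A polynomial that vanishes on a nonempty open subset of $V$ vanishes on $V$. A polynomial whose real part has a local minimum on $V$ is constant on $V$.*

*(c) An injective holomorphic map from an open subset of $\mathbb C^n$ to $\mathbb C^n$ has a nonsingular Jacobian.*

**Lemma 3.** *Let $V\subset\mathbb C^l$ be an irreducible algebraic set of positive dimension, and let $t$ be the imaginary part of a polynomial. Let $w_1\in V$ and $0\le 2t(w_1)<d$. Suppose that $\|\operatorname{Im}w\|\le|t(w)|$ for all $w\in V$ with $\|\operatorname{Re}(w-w_1)\|\le d$. Then $V$ contains a real point within distance $d$ of $\operatorname{Re}w_1$.*

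*Proof.* Put $y=\operatorname{Re}w_1$. The set

$$W=\{w\in V:\ \|\operatorname{Re}w-y\|\le d,\ 0\le t(w)\le d\}$$

is compact and contains $w_1$. It suffices to find a point of $W$ with $t=0$. The function

$$\varphi(w)=\|\operatorname{Re}w-y\|^2-\|\operatorname{Im}w\|^2+2d\,t(w)$$

is the real part of a polynomial, since its first two terms equal $\operatorname{Re}[(w-y)^T(w-y)]$. On $W$ we have $\varphi\ge\|\operatorname{Re}w-y\|^2+t(2d-t)$. Hence $\varphi\ge d^2$ at the points of $W$ where $\|\operatorname{Re}w-y\|=d$ or $t=d$, whereas $\varphi(w_1)<d^2$.

A minimizer of $\varphi$ on $W$ therefore either has $t=0$ or is a local minimizer on $V$. In the second case $\varphi$ is a constant smaller than $d^2$, by Lemma 2(b). Since $V$ is connected and unbounded, $W$ is not open in $V$. Thus one of the inequalities defining $W$ is an equality at some point of $W$, and this can only be $t=0$. □

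The following estimate is the main tool for the analysis of (5). Its constants depend neither on the dimension nor on the size of the second derivative.

**Lemma 4.** *Let $Q:\mathbb R^n\to\mathbb R^m$ be a polynomial map of degree at most two that is $(\beta,\omega,r)$-regular at $x$. Put $A=Q'(x)$. For $u$ in the range of $A$, put $\eta=\beta\|u\|$ and*

$$a_1=A^\dagger u,\qquad a_j=-\frac12A^\dagger\sum_{i=1}^{j-1}Q''(a_i,a_{j-i}),\quad j\ge2. \tag{9}$$

*Then*

$$\|a_j\|\le\eta\,(8\eta/r)^{j-1},\qquad j\ge1, \tag{10}$$

*and the intrinsic curvature of $Q$ at $x$ is at most $16\omega\beta/r$.*

*Proof.* We may assume that $x=0$, $Q(0)=0$ and $u\ne0$. Let $P=AA^\dagger$, identify the range of $P$ isometrically with $\mathbb R^n$, and put $S=PQ$. The midpoint formula is exact for $Q$, so

$$\|y-y'\|\le\beta\|S(y)-S(y')\|,\qquad y,y'\in B(0,r). \tag{11}$$

Extend $Q$ to $\mathbb C^n$. The same formula at the points $z$ and $\bar z$ reads $\operatorname{Im}Q(z)=Q'(\operatorname{Re}z)\operatorname{Im}z$. By (7), whenever $\|\operatorname{Re}z\|\le r$,

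$$\|\operatorname{Im}z\|\le\beta\|\operatorname{Im}S(z)\|,\qquad \|\operatorname{Im}P^\perp Q(z)\|\le\omega\|\operatorname{Im}S(z)\|. \tag{12}$$

*Step 1.* We show that $S$ is injective on the open set

$$\Omega=\{z\in\mathbb C^n:\ \|\operatorname{Re}z\|+3\beta\|\operatorname{Im}S(z)\|<r\}.$$

Let $z_1,z_2\in\Omega$ and $S(z_1)=S(z_2)=b+ie$ with real vectors $b,e$. If $e=0$, both points are real by (12), and they coincide by (11).

Let $e\ne0$. The pairs $(z,z')$ such that $S(z)=S(z')=b+\tau e$ for some $\tau\in\mathbb C$ form the zero set of $2n-1$ polynomials. On this set, $\tau=e^T(S(z)-b)/\|e\|^2$ is a polynomial in $z$. Let $V$ be an irreducible component through $w_1=(z_1,z_2)$.

By (12), Lemma 3 applies with $t=\sqrt2\beta\|e\|\operatorname{Im}\tau$ and $d=3\beta\|e\|$. Hence $V$ contains a real point $(y,y')$ with $y,y'\in B(0,r)$, and $y=y'$ by (11). The matrix $S'(y)$ is nonsingular, so $S$ is injective in a complex neighborhood of $y$. Thus $z-z'$ vanishes on $V$ near $(y,y)$, and therefore on all of $V$. This gives $z_1=z_2$.

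By Lemma 2(c), $S'$ is nonsingular on $\Omega$.

*Step 2.* We show that if $z\in\Omega$ and $S(z)=\tau u$, then

$$\|\operatorname{Re}z\|+3\beta\|\operatorname{Im}S(z)\|\le8\eta|\tau|. \tag{13}$$

For real $\tau$ this follows from (11) and (12). Otherwise, take an irreducible component of

$$\{(z',\zeta)\in\mathbb C^{n+1}:\ \eta S(z')=\zeta u\}$$

through $w_1=(z,\eta\tau)$. Apply Lemma 3 with $t=\pm\sqrt2\operatorname{Im}\zeta$ and $d=3\eta|\operatorname{Im}\tau|$, choosing the sign so that $t(w_1)>0$. We obtain a real point $(y,\zeta)$ within distance $d$ of $\operatorname{Re}w_1$. Here $y\in B(0,r)$, so $\|y\|\le|\zeta|$ by (11). Consequently $\|\operatorname{Re}z\|\le\eta|\operatorname{Re}\tau|+\sqrt2d$. The left side of (13) is therefore at most

$$\eta\big(|\operatorname{Re}\tau|+(3+3\sqrt2)|\operatorname{Im}\tau|\big)\le8\eta|\tau|.$$

*Step 3.* Consider the points $\tau$ of the disc $|\tau|<r/(8\eta)$ for which $S(z)=\tau u$ has a solution in $\Omega$. This set contains $0$. It is open by Step 1. It is closed in the disc, because by (12) and (13) the solutions for $\tau$ in a smaller closed disc stay in a compact subset of $\Omega$. Hence it is the whole disc.

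By Step 1, the solution $z(\tau)$ is unique and holomorphic. It is real for real $\tau$, and $z(0)=0$. Comparing powers of $\tau$ shows that its Taylor coefficients are given by (9).

*Step 4.* Let $g(\tau)=\sum_{j\ge1}c_j\tau^j$ be holomorphic in this disc, with real vector coefficients, and let $\|\operatorname{Im}g(\tau)\|\le M|\operatorname{Im}\tau|$. For $s<r/(8\eta)$ we have $\operatorname{Im}g(se^{i\phi})=\sum c_js^j\sin j\phi$. Parseval's identity gives $\sum\|c_j\|^2s^{2j}\le M^2s^2$, and so $\|c_j\|\le M(8\eta/r)^{j-1}$.

By (12), this applies to $z(\tau)$ with $M=\eta$, which proves (10). It also applies to $P^\perp Q(z(\tau))$ with $M=\omega\|u\|$. For $u=Ah$, the second coefficient of the latter function is $\frac12P^\perp Q''(h,h)$. This gives the curvature bound. □

The degree two is essential here. The function $x+\sigma x^3$, $\sigma>0$, is $(1,0,r)$-regular at $0$ for every $r$, but $a_3=-\sigma u^3$.

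**Lemma 5.** *Let $F$ be $(\beta,\omega,r)$-regular at $x$.*

*(a) If $Q'(x)=F'(x)$ and $\|Q'-F'\|\le1/(2\beta)$ on $B(x,r)$, then $Q$ is $(2\beta,2\omega+1,r)$-regular at $x$.*

*(b) If $\beta Nr^2\le1$, then $\kappa(x)\le32(2\omega+1)\beta/r$.*

*Proof.* For $y\in B(x,r)$ we have $\|(Q'(y)-F'(y))h\|\le\frac12\|P_xF'(y)h\|$. Hence

$$\|P_xQ'(y)h\|\ge\tfrac12\|P_xF'(y)h\|,\qquad \|P_x^\perp Q'(y)h\|\le(\omega+\tfrac12)\|P_xF'(y)h\|,$$

which gives (a). For (b), let $Q$ be the quadratic Taylor polynomial of $F$ at $x$. It satisfies $\|Q'-F'\|\le Nr^2/2$ on the ball and has the same curvature at $x$ as $F$. Now apply (a) and Lemma 4. □

## 3. Convergence Analysis of Method (5)

We first complete the description of the method. Given $\beta,\omega,r$ and a curvature bound $K\ge0$, put $\lambda=(1+\omega^2)^{3/2}$, $\gamma_k=\|P_{x_k}F(x_k)\|$ and

$$p=\lceil4+2\log_2(1+\beta Lr)\rceil,\qquad t_k=\min\Big\{1,\ \frac1{4\lambda K\|F(x_k)\|},\ \frac r{32\beta\gamma_k}\Big\}, \tag{14}$$

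with $1/0=\infty$. If $\gamma_k=0$, then $x_k$ is stationary and we set $x_{k+1}=x_k$.

Otherwise let $\delta=\|a_1\|/p$. As the vectors $a_1,\dots,a_{p-1}$ are computed, extend an orthonormal basis $q_1,q_2,\dots$ of their span. Define the symmetric bilinear map $B_k$ on this span by

$$B_k(q_i,q_l)=\frac{F(x_k+\delta q_i+\delta q_l)-F(x_k+\delta q_i)-F(x_k+\delta q_l)+F(x_k)}{\delta^2}. \tag{15}$$

An iteration thus uses one Jacobian, one factorization, $p$ solves with this factorization, and at most $p(p+1)/2$ values of $F$. All statements refer to exact arithmetic.

**Lemma 6.** *Let $F$ be $(\beta,\omega,r)$-regular at $x_k$, and let $\beta Nr^2\le1/2$. Put $u=-t_kP_{x_k}F(x_k)$ and $\eta=\beta\|u\|$. Then $\|x_{k+1}-x_k\|\le3\eta<r$ and*

$$\|P_{x_k}(F(x_{k+1})-F(x_k))-u\|\le69(\eta/r)^2\|u\|\le\|u\|/10. \tag{16}$$

*Proof.* Write $x=x_k$ and $P=P_x$, and assume $u\ne0$. By (14), $\|a_1\|\le\eta\le r/32$, so all points in (15) lie in $B(x,r)$.

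The right side of (15) is the mean of $F''(x+\delta sq_i+\delta s'q_l)(q_i,q_l)$ over $(s,s')\in[0,1]^2$. It differs from $F''(x)(q_i,q_l)$ by at most $N\delta$. There are fewer than $p$ basis vectors, so the restriction of $B_k-F''(x)$ to their span has norm at most $pN\delta\le N\eta$. Composing this difference with the orthogonal projector onto the span, we extend $B_k$ to a symmetric bilinear map $\tilde B$ on $\mathbb R^n$ with $\|\tilde B-F''(x)\|\le N\eta$.

Let $Q(x+h)=F(x)+F'(x)h+\frac12\tilde B(h,h)$. On $B(x,r)$,

$$\|Q'-F'\|\le Nr^2/2+N\eta r\le1/(2\beta).$$

The vectors $a_1,\dots,a_p$ in (5) are exactly the vectors (9) for $Q$. Lemmas 4 and 5(a) give

$$\|a_j\|\le2\eta q^{j-1},\qquad q=16\eta/r\le1/2.$$

Since $\|a_1\|\le\eta$, the step $h=a_1+\dots+a_p$ satisfies $\|h\|\le3\eta$. Therefore

$$\|F(x+h)-Q(x+h)\|\le\frac N6\|h\|^3+\frac{N\eta}2\|h\|^2\le9N\eta^3\le\frac{5\eta^3}{\beta r^2}.$$

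By (9),

$$P(Q(x+h)-F(x))-u=\frac12\sum_{i,j\le p,\ i+j>p}P\tilde B(a_i,a_j).$$

Each value of $i+j$ occurs at most $p$ times. Also $\|\tilde B\|\le L+N\eta\le(1+\beta Lr)/(\beta r)$. The norm of the right side is thus at most

$$4p\|\tilde B\|\eta^2q^{p-1}\le256\,p\,2^{-p}(1+\beta Lr)\frac{\eta^3}{\beta r^2}\le\frac{64\eta^3}{\beta r^2}.$$

In the last inequality we used $2^p/p\ge2^{p/2}\ge4(1+\beta Lr)$. Adding the two errors gives (16). □

Our first theorem places no restriction on the size of the residual. For a set $X\subset D$ containing $x_0$, we write

$$R=\|F(x_0)\|,\qquad \Lambda=\{x\in X:\ \|F(x)\|\le R\}.$$

**Theorem 1.** *Let $\beta Nr^2\le1/2$. Suppose that for every $x\in\Lambda$ the function $F$ is $(\beta,\omega,r)$-regular at $x$, $B(x,r)\subset X$, and $\kappa\le K$ on $B(x,r)$. Then the iterates of (5), (14), (15) are well defined, belong to $\Lambda$, and satisfy*

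$$\|F(x_{k+1})\|^2\le\|F(x_k)\|^2-\tfrac12t_k\gamma_k^2. \tag{17}$$

*For $0<\varepsilon<1$, the number of indices $k$ with $\gamma_k>\varepsilon\|F(x_k)\|$ and $\|F(x_k)\|>\varepsilon R$ is at most*

$$1+\frac{4\ln(1/\varepsilon)+16\lambda KR}{\varepsilon^2}+\frac{128\beta R}{r\varepsilon}.$$

*Proof.* Let $x=x_k\in\Lambda$, $P=P_x$, $t=t_k$ and $\gamma=\gamma_k>0$. From (7) and (8),

$$\|y-y'\|\le\tfrac{12}{11}\beta\|P(F(y)-F(y'))\|,\qquad y,y'\in B(x,r). \tag{18}$$

Put $v=P(F(x_{k+1})-F(x))$. By (16), $\|v\|\le1.1\,t\gamma$. The solution of

$$PF'(\xi)\xi'=v,\qquad \xi(0)=x,$$

has speed at most $\beta\|v\|<r$. Hence it exists on $[0,1]$ and stays in $B(x,r)$. By (18), $\xi(1)=x_{k+1}$.

The curve $c(s)=F(\xi(s))$ satisfies

$$Pc''=0,\qquad P^\perp c'(0)=0,\qquad \|c'\|^2\le(1+\omega^2)\|v\|^2.$$

Write $c''=F'(\xi)h+\nu$, where $\nu=P_\xi^\perp F''(\xi)(\xi',\xi')$. Then $\|\nu\|\le K\|c'\|^2$ and $PF'(\xi)h=-P\nu$. By (7),

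$$\|c''\|=\|P^\perp c''\|\le\omega\|P\nu\|+\|P^\perp\nu\|\le\sqrt{1+\omega^2}\,\|\nu\|\le\lambda K\|v\|^2.$$

Integrating twice and using (14), we get

$$\|P^\perp(F(x_{k+1})-F(x))\|\le\frac{\lambda K}2\|v\|^2\le\frac{t\gamma^2}{6\|F(x)\|}.$$

Since $t\le1$ and $\gamma\le\|F(x)\|$, it follows that

$$\|P^\perp F(x_{k+1})\|^2\le\|P^\perp F(x)\|^2+\big(\tfrac13+\tfrac1{36}\big)t\gamma^2.$$

On the other hand, (16) gives

$$\|PF(x_{k+1})\|^2\le(1-0.9t)^2\gamma^2\le(1-0.99t)\gamma^2.$$

The sum of these inequalities implies (17). As $x_{k+1}\in B(x,r)\subset X$, we have $x_{k+1}\in\Lambda$, and induction applies.

By (17), the norm of the residual decreases by at least $t_k\gamma_k^2/(4\|F(x_k)\|)$. If $\gamma_k>\varepsilon\|F(x_k)\|$, then for the three values of $t_k$ in (14) this decrease is at least

$$\frac{\varepsilon^2}4\|F(x_k)\|,\qquad\frac{\varepsilon^2}{16\lambda K},\qquad\frac{r\varepsilon}{128\beta},$$

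respectively. Counting the three kinds of steps separately gives the stated bound. □

The next theorem uses neither the value of $L$ nor the regularity condition (7).

**Theorem 2 (existence and uniqueness).** *Let $X=B(x_0,\rho)\subset D$. Suppose that $F'$ has full rank, $\|F'(x)^\dagger\|\le\beta$ and $\kappa(x)\le K$ on $X$, and that*

$$\beta N\rho^2\le1,\qquad5\beta R\le\rho,\qquad\mu:=1-KR>0. \tag{19}$$

*Then $f$ has exactly one stationary point $x_*$ in $\Lambda$, and it is the unique minimizer of $f$ on $X$. Moreover, $\Lambda\subset B(x_0,\rho/2)$. For $x\in\Lambda$, the gap $\Delta(x)=\|F(x)\|^2-\|F(x_*)\|^2$ satisfies*

$$\mu\Delta(x)\le\|P_xF(x)\|^2,\qquad\|x-x_*\|\le\beta\sqrt{\Delta(x)/\mu}. \tag{20}$$

*Proof.* By (8) and (19), $\|x-y\|\le\frac65\beta\|F(x)-F(y)\|$ on $X$. Hence

$$x,y\in X,\quad\|F(x)-F(y)\|\le2R\quad\Longrightarrow\quad\|x-y\|\le\tfrac{12}{25}\rho. \tag{21}$$

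In particular, $\Lambda\subset B(x_0,\rho/2)$.

*Step 1.* Let

$$W=\{(c,x)\in\mathbb R^m\times B(x_0,\rho/2):\ \|F(x)-c\|\le R\}.$$

For $(c,x)\in W$, consider the Gauss-Newton flow

$$\xi'=-F'(\xi)^\dagger(F(\xi)-c),\qquad\xi(0)=x.$$

Put $w=F(\xi)-c$, $\gamma=\|P_\xi w\|$ and $\nu=P_\xi^\perp w=w+F'(\xi)\xi'$. Then $(\|w\|^2)'=-2\gamma^2$. By (21), the trajectory stays in a compact subset of the interior of $X$, so it exists for all times $s\ge0$.

The vector $\nu$ is orthogonal to the range of $F'(\xi)$, and therefore $\nu^T\nu'=\nu^TF''(\xi)(\xi',\xi')$. As $\gamma^2=\|w\|^2-\|\nu\|^2$, we obtain

$$(\gamma^2)'=-2\gamma^2-2\nu^TF''(\xi)(\xi',\xi')\le-2\mu\gamma^2.$$

Thus $\|\xi'(s)\|\le\beta\gamma(s)\le\beta Re^{-\mu s}$. The trajectory converges, uniformly on $W$, to a stationary point $\pi(c,x)$ of $\|F-c\|^2$. Consequently $\pi$ is continuous on $W$. Moreover,

$$\|F(x)-c\|^2-\|F(\pi(c,x))-c\|^2=2\int_0^\infty\gamma^2\,ds\le\gamma(0)^2/\mu. \tag{22}$$

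At the point $\pi(c,x)$, the Hessian form of $\frac12\|F-c\|^2$ is at least $\mu\|F'h\|^2$, and so it is positive definite. By the implicit function theorem, this stationary point is locally unique for all nearby $c$.

Now take a continuous path of triples $(c,x,y)$ with $(c,x),(c,y)\in W$. The parameters at which $\pi(c,x)=\pi(c,y)$ form a closed set by continuity and an open set by local uniqueness. If this equality holds at one end of the path, it therefore holds at the other.

*Step 2.* Let $x,y\in\Lambda$. Put $z=(x+y)/2$, $h=(x-y)/2$, $b=2F'(z)h$ and

$$g(s)=F(z+sh)-F(z-sh),\qquad0\le s\le1.$$

Since $\|h\|\le\rho/2$ and $\|b\|\ge2\|h\|/\beta$, conditions (4) and (19) give

$$\|g'(s)-b\|\le N\|h\|^3\le\|b\|/8,\qquad\|g(s)-sb\|\le s\|b\|/8.$$

Hence $g^Tg'\ge0$, and $\|g(s)\|\le\|g(1)\|\le2R$.

Let $c(s)=\frac12(F(z+sh)+F(z-sh))$. Both pairs $(c(s),z\pm sh)$ lie in $W$, and they coincide at $s=0$. Step 1 gives $\pi(c(1),x)=\pi(c(1),y)$. Next move $c$ along the segment from $c(1)$ to $0$, keeping $x$ and $y$ fixed. Both pairs remain in $W$ by the convexity of the norm. Therefore $\pi(0,x)=\pi(0,y)$.

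*Step 3.* We have shown that, for $c=0$, all trajectories starting in $\Lambda$ have the same limit $x_*\in\Lambda$. A trajectory starting at a stationary point is constant, and $f$ decreases strictly along any other. This proves both uniqueness statements.

The first inequality in (20) is (22). Along a trajectory it implies $(\sqrt\Delta)'=-\gamma^2/\sqrt\Delta\le-\sqrt\mu\,\gamma$ while $\Delta>0$. Integrating and using $\|\xi'\|\le\beta\gamma$ gives the second inequality. □

Some restriction on $\beta N\rho^2$ is necessary. For $F(x)=(\cos x-1,\sin x)$ and $x_0=0$ we have $\beta=K=N=1$ and $R=0$, but $2\pi$ is a second solution.

**Theorem 3.** *Let the assumptions of Theorem 2 hold. Suppose that $F$ is $(\beta,\omega,r)$-regular at every point of $\Lambda$, where $r\le\rho/2$. Then the iterates of (5), (14), (15) converge to $x_*$. If $0<\varepsilon<R$ and*

$$k\ge\frac{128\beta R}{r\sqrt\mu}+\frac{16\lambda}\mu\ln\frac R\varepsilon, \tag{23}$$

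*then $\Delta(x_k)\le\varepsilon^2$ and $\|x_k-x_*\|\le\beta\varepsilon/\sqrt\mu$.*

*Proof.* Theorem 1 applies, because $\Lambda\subset B(x_0,\rho/2)$ and $\beta Nr^2\le1/4$. Since $KR<1$, the first two entries of the minimum in (14) are at least $1/(4\lambda)$. With $\Delta_k=\Delta(x_k)$, inequalities (17) and (20) give

$$\Delta_{k+1}\le\Delta_k-\min\Big\{\frac{\mu\Delta_k}{8\lambda},\ \frac{r\sqrt{\mu\Delta_k}}{64\beta}\Big\}.$$

Thus each step either multiplies $\Delta_k$ by at most $1-\mu/(8\lambda)$ or decreases $\sqrt{\Delta_k}$ by at least $r\sqrt\mu/(128\beta)$. As $\Delta_0\le R^2$, the first term of (23) bounds the number of steps of the second kind. The remaining steps reduce the gap to at most $\varepsilon^2$. The estimate of the distance follows from (20). □

**Corollary 1.** *If, in Theorem 3, $F(x_*)=0$, then the convergence order is at least three.*

*Proof.* For large $k$ we have $t_k=1$ and $x_*\in B(x_k,r)$. Then (18) and (16) yield

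$$\|x_{k+1}-x_*\|\le\tfrac{12}{11}\beta\|P_{x_k}F(x_{k+1})\|\le\frac{76\beta^3}{r^2}\|F(x_k)\|^3=O(\|x_k-x_*\|^3).\qquad\square$$

## 4. Applications

By Lemma 5, the curvature bound can itself be derived from regularity. This gives a semilocal criterion that involves no bound on $F''$.

**Theorem 4.** *Let $F$ be $(\beta,\omega,r)$-regular at every point of $B(x_0,2r)$, and let*

$$\beta Nr^2\le\frac14,\qquad R=\|F(x_0)\|\le\frac r{64(2\omega+1)\beta}.$$

*Then $f$ has a unique minimizer $x_*$ on $B(x_0,2r)$, and this point is stationary. For $0<\varepsilon<R$, the method (5) with $K=32(2\omega+1)\beta/r$ satisfies $\|x_k-x_*\|\le\sqrt2\beta\varepsilon$ for all $k\ge3+32\lambda\ln(R/\varepsilon)$.*

*Proof.* Lemma 5(b) shows that $\kappa\le K$ on the ball. Conditions (19) hold with $\rho=2r$ and $\mu\ge1/2$. It remains to apply Theorems 2 and 3. □

The first condition in (4) always provides regularity with $r$ of order $1/(\beta L)$. For this $r$, the residual restriction of Theorem 4 has the classical form $\beta^2LR\le\mathrm{const}$. The theorem goes further whenever regularity persists on a larger ball.

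We now turn to quadratic residuals, for which $N=0$.

**Corollary 2.** *Let $F$ be a polynomial map of degree at most two. Suppose that $F'$ has full rank, $\|F'(x)^\dagger\|\le\beta$ and $\kappa(x)\le K$ on $\mathbb R^n$. If $K\|F(x)\|<1$ at some point, then $f$ has a unique global minimizer, and no other stationary point satisfies $K\|F(x)\|<1$.*

*Proof.* Apply Theorem 2 with any such point as $x_0$ and with arbitrarily large $\rho$. □

For an explicitly given quadratic $F$ satisfying the assumptions of Theorem 3, the number of arithmetic operations and square roots needed to reach $\Delta\le\varepsilon^2$ is polynomial in

$$m,\quad n,\quad\omega,\quad\beta R/r,\quad\frac1{1-KR},\quad\log(2+\beta Lr),\quad\log\frac R\varepsilon.$$

The next theorem shows what happens on the other side of the threshold $KR=1$.

**Theorem 5.** *Fix a rational number $0<\delta\le1/2$. Consider the quadratic maps with rational coefficients that satisfy the assumptions of Theorem 3 with $\beta=2$, $\omega=1$, $r=1/4$ and $\rho=15$, except that $KR<1$ is replaced by $KR\le1+3\delta$. In this class the minimizer need not be unique, and it is NP-hard to compute $\min_X\|F\|^2$ with an absolute error of at most $\delta^4/(n+1)^2$.*

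*Proof.* Let $G$ be a graph on $n$ vertices with stability number $s$. Let $q(x)$ be the vector of the products $x_ix_j$ over all ordered pairs $(i,j)$ such that $i=j$ or $\{i,j\}$ is an edge. The Motzkin-Straus theorem [15] states that

$$\min_{\|x\|=1}\|q(x)\|^2=1/s.$$

Put $x_0=0$ and

$$F(x)=\big(x,\ \tfrac12\|x\|^2-1-\delta,\ \delta q(x)\big).$$

Then $\|F'(x)h\|\ge\|h\|$ and $\|F''\|\le\sqrt{1+4\delta^2}<2$. For $\|y-x\|\le1/4$ it follows that

$$\|P_xF'(y)h\|\ge\|h\|/2\ge\|P_x^\perp F'(y)h\|.$$

Thus $F$ is $(2,1,1/4)$-regular everywhere. With $K=\sqrt{1+4\delta^2}$ and $R=1+\delta$, we have $KR\le1+3\delta$ and $5\beta R\le15$. Furthermore,

$$\|F(x)\|^2=(1+\delta)^2-\delta\|x\|^2+\tfrac14\|x\|^4+\delta^2\|q(x)\|^2.$$

Minimizing first over the direction and then over the length of $x$, we find

$$\min\|F\|^2=(1+\delta)^2-\frac{\delta^2s}{s+4\delta^2}.$$

The minimum is attained at pairs $\pm x$ with $0<\|x\|\le1$. Its values for consecutive $s\le n$ differ by at least $4\delta^4/(n+1)^2$. Hence the stated accuracy determines the stability number, whose computation is NP-hard. □

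## 5. Test Problems

We compare the results with the earlier theory on two families that can be analyzed exactly. No floating-point experiments are reported.

**Example 1.** For $\sigma\ge1$, consider the overdetermined problem of Rosenbrock type

$$F(u,v)=\big(\sigma(v-u^2),\ u,\ v-\tfrac1{16}\big),\qquad x_0=\big(\tfrac14,\tfrac1{16}\big).$$

Here $L=2\sigma$, $N=0$, $R=1/4$ and $\|F'(x)h\|\ge\|h\|$. The vector $(1/\sigma,2u,-1)$ is normal to the range of $F'$, which gives $\kappa\le2$. This vector turns by at most $\pi/6$ when $u$ changes by at most $1/4$. Hence $F$ is $(2/\sqrt3,1/\sqrt3,1/4)$-regular everywhere, and Theorem 3 applies with $\mu=1/2$.

By (23), the method (5) has $\Delta(x_k)\le\varepsilon^2$ for all $k\ge210+50\ln(1/(4\varepsilon))$, whatever the value of $\sigma$.

The solution is unique, so it has $u=0$ by symmetry. There $\|F'(x_*)^\dagger\|=1$ and $\alpha=\sigma/(16\sqrt{1+\sigma^2})$. The condition $\sqrt2\alpha\beta^2L<1$ of [13] thus fails for $\sigma\ge8$.

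Now consider any method whose steps $h$ keep both $\|F(x)+F'(x)h\|$ and $\|F(x+h)\|$ at most $R$. This includes the monotone damped Gauss-Newton and Levenberg-Marquardt methods. The two vectors differ by $(\sigma h_1^2,0,0)$, so $\sigma h_1^2\le1/2$. Such a method needs at least $\sqrt{2\sigma}/8$ iterations just to reach $|u|\le1/8$.

**Example 2.** Append to Example 1 the unknowns $s\in\mathbb R$, $w\in\mathbb R^2$ and the residuals

$$H(s,w)=\big(\sigma s,\ (I+\sigma sJ)w\big),$$

where $J$ is the rotation by $\pi/2$. Then

$$H'(s,w)^{-1}(y_0,y)=\big(y_0/\sigma,\ (I+\sigma sJ)^{-1}(y-y_0Jw)\big),$$

so $\|H'(s,w)^{-1}\|\le1+\|w\|$. The new block is square and nonsingular, and therefore $K$, $\omega$ and $r$ remain valid. Theorem 3 applies with $\rho=3$ and $\beta=19/4$ to every starting point with $\|w\|\le1/2$ and $R\le1/8$, uniformly in $\sigma$.

At $s=0$, however, $\|F'(x)^\dagger F''(x)\|\ge\sigma$. Thus our assumptions do not imply a bound on the affine invariant Lipschitz constant used in [11].

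## 6. Conclusions

For full-rank problems satisfying the first two conditions of (19), the single inequality $K\|F(x_0)\|<1$ guarantees existence and uniqueness of the least squares solution in the ball. Under the regularity condition (7), it also guarantees convergence of the method (5), with a bound on the number of Jacobians and factorizations that is independent of $L$. The constant 1 is exact for uniqueness, and above it the problem is NP-hard.

Our starting condition bounds the residual at $x_0$ rather than the distance to the solution, and the method requires estimates of $\beta$, $\omega$, $r$, $K$ and $L$. Rounding errors have not been analyzed. We do not know whether the angle restriction in (7) can be removed from Theorem 3, or whether the undamped methods (2) and (3) have a convergence domain independent of $L$.
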